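# Separating functional genes from noise by random-partition canonical correlation analysis: a sharp threshold at $p\log p\asymp n^3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Groups of interacting genes can be sought by splitting the genes at random into two sets, running canonical correlation analysis (CCA) between the sets, and averaging the absolute weights over many splits. Wang, Jiang, Feldman, Bickel and Huang showed that these averages separate one functional group from the noise genes when the number of genes $p$ is fixed and the sample size $n$ grows. We let $p$ grow, allow several groups, and include their subsampling step. We compute the gap between group genes and noise genes to first order. With the best subsample size, separation holds when $p\log p/n^3$ stays below an explicit constant and fails when it stays above. We also prove that the edge weight matrix of the procedure, and a thresholded version of the averages, remain consistent whenever $\log p=o(n)$.

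## 1. Introduction

Genes act in groups, and a basic task in the analysis of expression data is to tell the members of these groups from a much larger number of unrelated genes. Wang et al. (2015) approached this task by repeatedly subsampling the genes, splitting each subsample in two, and computing sparse canonical weights between the halves. The averaged weights define a gene network.

Their theoretical support for the method is their Proposition 2.1. It concerns Gaussian data with one functional group, ordinary CCA, no subsampling and fixed $p$. As first $n$ and then the number of partitions tend to infinity, every group gene receives a larger average weight than every noise gene. They treat several groups through a worked example, and they list an asymptotic theory with sparsity as future work. In applications $p$ is far larger than $n$.

Much is now known about a single CCA between two prescribed sets of variables. Gao et al. (2015) and Gao, Ma and Zhou (2017) found the minimax rates for sparse canonical vectors. Without sparsity, Bao et al. (2019) and Bykhovskaya and Gorin (2023) described the phase transition that occurs when the dimensions are proportional to $n$. There is also theory for other ensembles over random subsets of variables, in sparse principal component analysis [Gataric, Wang and Samworth (2020)] and in variable screening [Tian and Feng (2023)]. Those methods select promising subsets before aggregating. None of these results describes an average of many strongly dependent CCA solutions, and we know of no later analysis of the statistic of Wang et al.

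In this paper we determine how large $p$ can be before their separation property breaks down. Without subsampling it holds for $p$ up to a constant multiple of $n$. With subsampling it holds up to $p\log p=C^*n^3$ and no further, for an explicit constant $C^*$. This limit applies to the plain average only. The edge weight matrix recovers all the groups when $\log p=o(n)$, and thresholding the weights restores separation over the same range.

Section 2 sets out the model and the procedure, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the supplementary information at the end of the paper.

## 2. Methods

Let $\mathbf Z$ be an $n\times p$ matrix with independent $N(0,\Sigma)$ rows and columns $z_1,\dots,z_p$. An unknown mean is handled by centering, which replaces $n$ by $n-1$. Put $x_i=z_i/\|z_i\|$ and $t_{il}=\langle x_i,x_l\rangle$.

**Assumption 2.1.** $\Sigma=\Sigma_K\oplus I_{p-k}$, where $\Sigma_K$ is a fixed positive definite correlation matrix on a set $K$ of $k$ genes. Every gene of $K$ is correlated with at least one other gene.

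Genes outside $K$ are *noise genes*. The *functional groups* are the connected components of the graph on $K$ that joins $i\ne l$ when $\Sigma_{il}\neq0$. There may be any number of them. We write $\deg(i)$ for the degree of $i$ in this graph, with $\deg(i)=0$ for noise genes.

### 2.1. Method motivation

A heuristic explains the cubic threshold. Suppose that each side of a split has $q\ll p$ genes, and consider the splits that contain a given gene. Its typical weight is of order $q^{-1/2}$.

For a group gene, a correlated partner lands on the opposite side with probability about $q/p$, and the weight is then of order one. Its average therefore gains about $q/p$.

A noise gene $j$ also gains, through its chance correlations. An opposite gene $l$ changes its expected weight by a multiple of $q^{-3/2}(nt_{jl}^2-1)$. The same data are used in every split, so these effects do not average out. They add up to a fluctuation of order $(pq)^{-1/2}$, and the largest over all $j$ is of order $\sqrt{\log p/(pq)}$.

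The two gains balance when $q^3\asymp p\log p$, and ordinary CCA requires $2q\le n$.

### 2.2. Review of high-dimensional canonical correlation analysis

A *draw* is a pair $(S,T)$ of disjoint sets of $q$ genes, where $2q\le\min(n,p)$. Let $\mathcal X,\mathcal Y\subset\mathbb R^n$ be the spans of the columns in $S$ and in $T$. The sample canonical correlations $\rho_1\ge\dots\ge\rho_q$ are the cosines of the principal angles between these spaces.

The unit vectors $u\in\mathcal X$ and $v\in\mathcal Y$ with $\langle u,v\rangle=\rho_1$ are almost surely unique up to a common sign. Write
$$u=\sum_{i\in S}a_ix_i,\qquad v=\sum_{i\in T}a_ix_i.$$
The *weight* of gene $i$ is $c_i=|a_i|$, with $c_i=0$ outside $S\cup T$. These are the weights in Proposition 2.1 of Wang et al.

For $0\le\tau\le1/2$ and $|r|<1$, set $\rho_+=2\sqrt{\tau(1-\tau)}$ and
$$
\omega_\tau(r)=\begin{cases}\left(\dfrac{(1-\tau)r^2-\tau}{(1-\tau)^2r^2-\tau^2}\right)^{1/2},&(1-\tau)r^2>\tau,\\[2mm]0,&\text{otherwise.}\end{cases}\tag{2.1}
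$$
This function is continuous in $\tau$ and nondecreasing in $|r|$, and $\omega_0(r)=1\{r\ne0\}$. We use two known results, in which $q/n\to\tau$ and convergence is in probability.

**(F1)** [Wachter (1980), Johnstone (2008)] Suppose that the $2q$ genes are independent and $0<\tau<1/2$. Then $\rho_1\to\rho_+$, and the empirical law of $\rho_1^2,\dots,\rho_q^2$ converges to the density
$$w_\tau(x)=\frac{\sqrt{x(\rho_+^2-x)}}{2\pi\tau x(1-x)},\qquad 0<x<\rho_+^2.$$
Both statements extend to $\tau=1/2$ by interlacing and the bound $\rho_1\le1$.

**(F2)** [Bao et al. (2019); Bykhovskaya and Gorin (2023), Theorem 2.5] Suppose that $0<\tau<1/2$ and that the only correlated pair is $i\in S$, $l\in T$, with correlation $r$. If $(1-\tau)r^2\le\tau$, then $\rho_1\to\rho_+$. Otherwise $|\langle u,x_i\rangle|\to\omega_\tau(r)$.

### 2.3. Averaging weights over random partitions and subsamples

We study the procedure of Wang et al. with ordinary CCA, as in their proposition.

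*Step (i): Subsampling.* Choose $2q$ of the $p$ genes uniformly at random.

*Step (ii): Random partition.* Split the subsample into two halves uniformly at random, $N$ times independently. Average the $N$ weight vectors.

*Step (iii): Repetition.* Carry out steps (i) and (ii) independently $B$ times on the same data, obtaining $\bar{\mathbf c}_1,\dots,\bar{\mathbf c}_B$. Define
$$
\bar{\mathbf c}=\frac1B\sum_{b=1}^B\bar{\mathbf c}_b,\qquad
\bar{\mathbf A}=\frac1B\sum_{b=1}^B\bar{\mathbf c}_b\bar{\mathbf c}_b^T,\qquad
\Delta=\min_{i\in K}\bar c_i-\max_{j\notin K}\bar c_j .
$$

*Separation* means $\Delta>0$. When $2q=p$, $\Delta$ is exactly the gap in the proposition of Wang et al., computed from $BN$ partitions.

## 3. Results

Throughout, Assumption 2.1 holds and $n,p,q\to\infty$ with $2q\le\min(n,p)$. The number $N\ge1$ is arbitrary unless stated otherwise, and $\varepsilon>0$ is any fixed constant.

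### 3.1. The separation threshold

Define
$$
D_\tau=\min_{i\in K}\sum_{l\in K\setminus\{i\}}\omega_\tau(\Sigma_{il}),\qquad
\kappa_\tau=(3-6\tau+4\tau^2)\sqrt{\frac{2}{\pi(1-\tau)}},\qquad
\Lambda=\sqrt{\frac{p\log p}{q^3}} .
$$

**Theorem 3.1.** *Suppose that $q/n\to\tau\in[0,1/2]$, $q/p\to0$, $\log p=o(n)$ and $B\ge p^{2+\varepsilon}/q$. Then*
$$
\frac{p^2}{2q^2}\,\Delta=D_\tau-\kappa_\tau\Lambda+o_P(1+\Lambda).\tag{3.1}
$$

For example, if $q=o(n)$, then $D_0=\min_{i\in K}\deg(i)$ and the transition occurs at
$$q^3D_0^2=\frac{18}{\pi}\,p\log p .$$
Optimizing over $q$ gives the largest dimension in which separation is possible.

**Corollary 3.2.** *Suppose that $\log p=o(n)$ and $B\ge p^{2+\varepsilon}$, and let*
$$C^*=\max_{0\le\tau\le1/2}\frac{\tau^3D_\tau^2}{\kappa_\tau^2}\in(0,\infty).$$

*(a) If $\limsup p\log p/n^3<C^*$, then $q$ can be chosen so that $P(\Delta>0)\to1$.*

*(b) If $\liminf p\log p/n^3>C^*$, then $P(\Delta>0)\to0$ for every choice of $q\to\infty$ with $2q\le n$.*

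The next result covers subsamples that contain a fixed fraction of the genes. Let $r_*=\min_{i\in K}\max_{l\ne i}|\Sigma_{il}|$, which is positive.

**Proposition 3.3.** *If $2q/p\to s\in(0,1]$, $q/n\to\tau$ and $B\to\infty$, then*
$$\Delta\ge\frac{s^2}{2}\Big(1-\frac s2\Big)^{k-2}\omega_\tau(r_*)-o_P(1).$$

Taking $s=1$, the original statistic keeps a positive gap, for any number of groups, whenever $\lim p/n<2r_*^2/(1+r_*^2)$.

### 3.2. The edge weight matrix and sparse weights

For fixed $\lambda\in(0,1)$, let $\bar{\mathbf c}^\lambda$ be defined like $\bar{\mathbf c}$, with each weight $c_i$ replaced by $c_i1\{c_i>\lambda\}$ before averaging.

**Theorem 3.4.** *Suppose that $\log p=o(q)$, $q=o(\min(n,p))$ and $Bq^2/(p^2\log p)\to\infty$. The following limits hold in probability.*

*(a) If $N\to\infty$, then*
$$\max_{i\ne l}\Big|\frac{p^2}{q^2}\bar A_{il}-1\{\Sigma_{il}\neq0\}\Big|\to0 .$$

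*(b) For any $N\ge1$,*
$$\max_{1\le i\le p}\Big|\frac{p^2}{2q^2}\bar c^{\,\lambda}_i-\deg(i)\Big|\to0 .$$

We add three remarks.

1. By (a), the graph with edges $\{\bar A_{il}>q^2/(2p^2)\}$ has the functional groups as its nontrivial components, with probability tending to one. This holds whatever the number and relative strengths of the groups.

2. When $p\log p\gg n^3$, the matrix $\bar{\mathbf A}$ succeeds although $\bar{\mathbf c}$ fails. It therefore matters that the outer products are formed within subsamples.

3. A suitable $q$ exists whenever $\log p=o(n)$. This matches the range in which thresholding sample covariances is consistent [Bickel and Levina (2008)]. No method can locate $K$ when $\log p/n\to\infty$. To see this, place $K$ on one of $\lfloor p/k\rfloor$ disjoint sets. Each placement has Kullback–Leibler divergence $-\frac n2\log\det\Sigma_K$ from the model $\Sigma=I$, so Fano's inequality applies.

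## 4. Discussion

The averaged weights separate group genes from noise far beyond the dimension at which one CCA on all genes can be computed. They eventually fail because the average weight of a noise gene $j$ tracks $\sum_lt_{jl}^2$, and some noise genes have a large sum by chance. Additional subsamples do not remove this effect, but thresholding does.

Our analysis assumes Gaussian rows and a fixed matrix $\Sigma_K$. It concerns $q\to\infty$, so it does not reprove the fixed-$p$ statement of Wang et al. Sparsity enters through thresholding, and we make no claim about the $L_1$-penalized iterative algorithm used in their data analysis. Extensions to that algorithm, to growing groups and to correlations that tend to zero remain open.

## Supplementary information

We write $\|\cdot\|_m$ for the $L^m$ norm, with $m\ge2$ fixed. The constants $C,C_0,C_m$ may depend on $\Sigma_K$ but not on $n,p,q$ or the draw. Bounds hold for all sufficiently large $n$ and $q$. Signs of canonical vectors are chosen as functions of $(\mathcal X,\mathcal Y)$.

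### S.1. Weights in a single draw

**Lemma S.1.** *Fix a draw and a gene $i\in S$.*

*(a) $\|c_i\|_m\le C_m$ and $P(c_i>C_0)\le Ce^{-n/C}$.*

*(b) If $i\notin K$, or if $i$ is the only gene of $K$ in the draw, then $\|c_i\|_m\le C_mq^{-1/2}$ and $P(c_i>\lambda)\le Ce^{-\lambda^2q/C}$ for $0<\lambda\le1$.*

*(c) If $S\cap K\subset\{i\}$ and $\theta=\langle u,x_i\rangle$, then*
$$c_i=|\theta+\sqrt{1-\theta^2}\,V|.$$
*Here $V$ is independent of $(x_i,\mathcal X,\mathcal Y)$ and is distributed as the ratio of independent $N(0,1)$ and $\chi_{n-q+1}$ variables.*

*(d) If $l\in S\setminus\{i\}$ and $(S\cup T)\cap K\subset\{i,l\}$, then $c_i=c'/\sqrt{1-t_{il}^2}$ with $c'$ independent of $t_{il}$. Moreover, $\|c_i\|_m\le C_mq^{-1/2}$.*

*Proof.* Write the residual of $x_i$ on the other columns of $S$ as $\delta\xi$, with $\delta>0$ and $\|\xi\|=1$. Then $c_i=|\langle u,\xi\rangle|/\delta$.

(a) We have $\|z_i\|^2\sim\chi^2_n$ and $\delta^2\|z_i\|^2\sim\sigma^2\chi^2_{n-q+1}$, where $\sigma^2\ge\lambda_{\min}(\Sigma)$. Since $n-q\ge n/2$, both bounds hold for $1/\delta$, and hence for $c_i$.

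(b) Let $i\notin K$. Condition on $\mathcal X$ and on the columns in $K\cup T$, which fixes $u$. The law of the noise columns in $S$ is invariant under the orthogonal maps of $\mathcal X$ that fix the columns in $S\cap K$. So $\xi$ is uniform on the unit sphere of a space of dimension at least $q-k$, and $\langle u,\xi\rangle$ is sub-Gaussian with variance proxy $1/(q-k)$. Combining this with the bounds on $1/\delta$ gives the claim. If $i$ is the only gene of $K$ in the draw, the columns of the draw are i.i.d., so the same bounds apply.

(c) Condition on $x_i$ and on the columns in $T$. The matrix of the other columns $z_l$, $l\in S$, equals $x_ig^T+G$. Here $g\sim N(0,I_{q-1})$, and $G$ is an independent standard Gaussian matrix on $x_i^\perp$. In the polar decomposition $G=OW^{1/2}$, the frame $O$ is independent of $W\sim\mathrm{Wishart}_{q-1}(n-1,I)$.

The frame determines $\mathcal X$. It therefore determines $\theta$ and a unit vector $e$ with $u=\theta x_i+\sqrt{1-\theta^2}\,Oe$. Since
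$$Oe=(x_ig^T+G)W^{-1/2}e-(g^TW^{-1/2}e)\,x_i,$$
the formula holds with $V=-g^TW^{-1/2}e$. For every fixed unit vector $e$ we have $1/(e^TW^{-1}e)\sim\chi^2_{n-q+1}$. This gives the law of $V$ and its independence.

(d) Write $x_i=t_{il}x_l+\sqrt{1-t_{il}^2}\,e$, where $e\perp x_l$ is a unit vector. Replacing $x_i$ by $e$ leaves $u$ unchanged and turns the weight into $c'=c_i\sqrt{1-t_{il}^2}$. By rotation invariance of the other columns, the law of $c'$ given $(x_i,x_l)$ is a fixed law that does not involve $\Sigma_{il}$. Taking $\Sigma_{il}=0$ and using (b) gives $\|c'\|_m\le C_mq^{-1/2}$. The moment bound follows because $1-t_{il}^2\ge\delta^2$. ∎

**Lemma S.2.** *Suppose that $q/n\to\tau\in[0,1/2]$, that $S\cap K=\{i\}$, and that $T\cap K$ is fixed. Let $r\ge0$ be the population multiple correlation of gene $i$ with the genes in $T$. Then $c_i\to\omega_\tau(r)$ in every $L^m$.*

*Proof.* By Lemma S.1(a), convergence in probability suffices. An invertible linear change of the variables in $T$ preserves $\mathcal Y$ and $c_i$. We may thus assume that $z=z_i$ has correlation $r$ with one column $z'$ in $T$, and that all other columns are independent noise. The case $r=0$ follows from Lemma S.1(b), so let $r>0$.

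If $\tau=0$, the sample covariance matrix of the draw is within $o_P(1)$ of the population matrix in operator norm. The whitened sample cross-covariance is then $re_1e_1^T+o_P(1)$. Its leading left singular vector tends to $\pm e_1$, and so $c_i\to1$.

If $0<\tau<(1-\tau)r^2$, the result follows from (F2) and Lemma S.1(c), because $V\to0$.

It remains to show that $c_i\to0$ when $(1-\tau)r^2\le\tau$. We adapt an argument of Benaych-Georges and Nadakuditi (2011). Let $P_1,P_2$ project onto the spans of the $q-1$ noise columns in $S$ and in $T$. Put $P_a^\perp=I-P_a$ and $H=P_1+P_2$. Let $\alpha,\alpha'$ be the coefficients of $z$ in $u$ and of $z'$ in $v$. Since $P_{\mathcal X}(u+v)=(1+\rho_1)u$ and $P_{\mathcal Y}(u+v)=(1+\rho_1)v$,
$$(1+\rho_1-H)(u+v)=(1+\rho_1)(\alpha P_1^\perp z+\alpha'P_2^\perp z').$$

Fix $\eta>0$. With probability tending to one,
$$\|H\|\le1+\rho_1\le1+\rho_++\eta/2.$$
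This follows from (F2) if $\tau<1/2$, and it is automatic if $\tau=1/2$. On this event, $F=(1+\rho_++\eta-H)^{-1}$ satisfies $\|F\|\le2/\eta$ and $\|F(1+\rho_1-H)\|\le1$. As $\|u+v\|^2=2(1+\rho_1)$, we obtain
$$\|\alpha FP_1^\perp z+\alpha'FP_2^\perp z'\|^2\le2.\tag{S.1}$$

Condition on the noise columns. The Gram matrix of $FP_1^\perp z$ and $FP_2^\perp z'$, divided by $n$, has entries with variance $O(1/n)$. Its mean has diagonal entries $n^{-1}\operatorname{tr}(F^2P_a^\perp)$ and off-diagonal entry $rn^{-1}\operatorname{tr}(P_1^\perp F^2P_2^\perp)$. By Cauchy–Schwarz, the mean dominates $1-r$ times its diagonal part.

Each canonical correlation $\rho$ between the two noise spaces gives a unit eigenvector $w$ of $H$ with eigenvalue $1+\rho$ and $\|P_a^\perp w\|^2=(1-\rho)/2$. By (F1), both diagonal entries are therefore at least $M_\eta-o_P(1)$, where
$$M_\eta=\frac\tau2\int\frac{1-\sqrt x}{(\rho_++\eta-\sqrt x)^2}\,w_\tau(x)\,dx .$$
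Now (S.1) yields
$$c_i^2=\alpha^2\|z\|^2\le\frac{2}{(1-r)M_\eta}+o_P(1).$$
At $\eta=0$ the integrand is of order $(\rho_+^2-x)^{-3/2}$ near the upper edge, both for $\tau<1/2$ and for $\tau=1/2$. Hence $M_\eta\to\infty$ as $\eta\downarrow0$. ∎

### S.2. The influence of one noise gene on another

In this subsection $\Sigma=I$. Fix a draw and $i\in S$, and let $\mu=Ec_i$. By rotation invariance, $E[c_i\mid x_i,x_l]-\mu$ is a function of $t=t_{il}$. This function is even, because changing the sign of $x_l$ does not affect $c_i$. Call it $\psi_S(t)$ when $l\in S\setminus\{i\}$ and $\psi_T(t)$ when $l\in T$. Note that
$$E(nt^2)=1,\qquad\operatorname{Var}(nt^2)=\frac{2(n-1)}{n+2}.$$

**Lemma S.3.** *If $q/n\to\tau\in[0,1/2]$, then*
$$(q-1)\psi_S(t)+q\psi_T(t)=\frac{\kappa_\tau}{2\sqrt q}(nt^2-1)+\Psi(t),$$
*where $E\Psi=0$, $\|\Psi\|_2=o(q^{-1/2})$ and $\|\Psi\|_m\le C_m\sqrt q$.*

*Proof.* The mean is zero by construction, and the $L^m$ bound follows from Lemma S.1(b). We prove the $L^2$ bound in four steps.

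*Step 1: an exact decomposition.* First,
$$n\rho_1^2/q\to4(1-\tau)\quad\text{in every }L^m.\tag{S.2}$$
For $\tau>0$ this follows from (F1) and boundedness. For $\tau=0$, note that $\rho_1$ has the law of $\|G_1(G^TG)^{-1/2}\|$, where $G$ is an $n\times q$ standard Gaussian matrix and $G_1$ consists of its first $q$ rows. Standard results give $\|G_1\|/\sqrt q\to2$ in every $L^m$, and all singular values of $G/\sqrt n$ tend to one [Davidson and Szarek (2001)]. The smallest of them is below $1/2$ with probability at most $e^{-n/C}$, and on that event we use $\rho_1\le1$.

Let $\theta_1,\dots,\theta_q$ be the coordinates of $x_i$ in the orthonormal basis of canonical vectors of $\mathcal X$, so that $\theta_1=\langle u,x_i\rangle$. This vector is uniform on the sphere and independent of $(\mathcal X,\mathcal Y)$. Put
$$R^2=\|P_{\mathcal Y}x_i\|^2=\sum_{a}\rho_a^2\theta_a^2,\qquad R_0^2=\sum_{a\ge2}\frac{\rho_a^2\theta_a^2}{1-\theta_1^2}\le\rho_1^2.$$
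With $V$ as in Lemma S.1(c), the pair $(\rho_1,R_0)$ is independent of $(\theta_1,V)$, and $c_i$ is a function of $(\theta_1,V)$. Moreover,
$$R^2-R_0^2=\theta_1^2(\rho_1^2-R_0^2),\qquad\|R^2-R_0^2\|_4=O(1/n).\tag{S.3}$$

For $l\in T$, given $\mathcal Y$ and the columns in $S$, the vector $x_l$ is uniform on the unit sphere of $\mathcal Y$. Hence $t=R\phi$, where $\phi$ is a coordinate of a uniform unit vector in $\mathbb R^q$ and is independent of $(c_i,R)$.

*Step 2: the linear part of $\psi_T$.* The pair $\sqrt q(\theta_1,V)$ converges, with all moments, to independent centered normals with variances $1$ and $\tau/(1-\tau)$. Their sum has variance $1/(1-\tau)$, and its squared correlation with the first is $1-\tau$. A standard normal $g$ satisfies $\operatorname{Cov}(|g|,g^2)=E|g|$. It follows that
$$\sqrt q\,\mu\to\sqrt{\frac{2}{\pi(1-\tau)}},\qquad\operatorname{Cov}(c_i,\theta_1^2)=\frac\mu q\,(1-\tau+o(1)).\tag{S.4}$$
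Since $ER^2=q/n$, (S.2) and (S.3) give $E(\rho_1^2-R_0^2)=(q/n)(3-4\tau+o(1))$. By the independence in Step 1,
$$
\begin{aligned}
E[\psi_T(t)(nt^2-1)]&=\frac nq\operatorname{Cov}(c_i,R^2)\\
&=\frac nqE(\rho_1^2-R_0^2)\operatorname{Cov}(c_i,\theta_1^2)\\
&=\frac\mu q\big((3-4\tau)(1-\tau)+o(1)\big).
\end{aligned}\tag{S.5}
$$

*Step 3: the nonlinear part of $\psi_T$.* We use the classical diagonalization of conditional expectations by orthogonal polynomials [see Diaconis, Khare and Saloff-Coste (2008)]. The triple $(t^2,R^2-t^2,1-R^2)$ is Dirichlet with parameters $(1/2,(q-1)/2,(n-q)/2)$. Thus $1-R^2=(1-t^2)\zeta$, with $\zeta\in[0,1]$ independent of $t^2$.

Together with $t^2=R^2\phi^2$, this shows that conditional expectation, in either direction between $t^2$ and $R^2$, preserves the degree of a polynomial. In degree $d$, the two maps multiply the leading coefficient by $E\phi^{2d}$ and by $E\zeta^d$. They are adjoint. So the orthonormal polynomials $\pi_d$ of $t^2$ and $\Pi_d$ of $R^2$ satisfy
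$$E[\pi_d(t^2)\mid R]=\gamma_d\Pi_d(R^2),\qquad\gamma_d^2=E\phi^{2d}\,E\zeta^d.$$
In particular, $\gamma_2^2\le3/q^2$ and $\gamma_d^2\le15/q^3$ for $d\ge3$.

The coefficient of $\pi_d$ in $\psi_T$ is $\gamma_d\operatorname{Cov}(c_i,\Pi_d(R^2))$. By Bessel's inequality, the degrees $d\ge3$ together have $L^2$ norm $O(q^{-3/2}\|c_i\|_2)=o(\mu/q)$.

For $d=2$, the Beta variable $R^2$ has standard deviation of order $\sqrt q/n$. Its standardized version tends to $N(0,1)$ with all moments. Hence $\Pi_2$ is a quadratic with bounded coefficients in the standardized variable, and (S.3) gives $\|\Pi_2(R^2)-\Pi_2(R_0^2)\|_2\to0$. Because $R_0$ is independent of $c_i$, we get $\operatorname{Cov}(c_i,\Pi_2(R^2))=o(\mu)$. So this degree also contributes $o(\mu/q)$.

With (S.5) and $\operatorname{Var}(nt^2)\to2$, we conclude that
$$q\psi_T(t)=\tfrac12\mu(3-4\tau)(1-\tau)(nt^2-1)+o_{L^2}(\mu).$$

*Step 4: the same side.* Lemma S.1(d) gives
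$$\mu+\psi_S(t)=\mu\,\frac{(1-t^2)^{-1/2}}{E(1-t^2)^{-1/2}}.$$
Since $(1-t^2)^{-1/2}=1+t^2/2+O_{L^2}(n^{-2})$, it follows that
$$(q-1)\psi_S(t)=\tfrac12\mu\tau(nt^2-1)+o_{L^2}(\mu).$$
Add this to the result of Step 3. The lemma follows from (S.4) and the identity $(3-4\tau)(1-\tau)+\tau=3-6\tau+4\tau^2$. ∎

### S.3. Averages over draws

The average weight of a gene is a $U$-statistic of growing order. Remainder bounds for such statistics were developed by Song, Chen and Kato (2019), Minsker (2022) and Ritzwoller and Syrgkanis (2024). The last paper obtains the rate below, up to logarithms. We give a short proof of the version we need, using the blocking device of Hoeffding (1963).

**Lemma S.4.** *Let $X_1,\dots,X_M$ be i.i.d., let $d\le M$, and let $h=h(X_1,\dots,X_d)\in L^m$. Let $U$ be the average of $h$ over all ordered $d$-tuples of distinct indices, and put $h_a(x)=E[h\mid X_a=x]-Eh$. Then*
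$$\Big\|U-Eh-\frac1M\sum_{l=1}^M\sum_{a=1}^dh_a(X_l)\Big\|_m\le C_m\frac{d\log(2d)}{M}\|h\|_m .$$

*Proof.* Split $\{1,\dots,d\}$ recursively into nearly equal halves, down to singletons. For a node $I$ with children $I',I''$, put
$$g_I=E[h\mid X_I]-E[h\mid X_{I'}]-E[h\mid X_{I''}]+Eh.$$
By telescoping, $h-Eh-\sum_ah_a(X_a)=\sum_Ig_I$. Each $g_I$ satisfies $\|g_I\|_m\le4\|h\|_m$, and it has mean zero given $X_{I'}$ and given $X_{I''}$.

Let $L=\lfloor M/|I|\rfloor\ge M/(2|I|)$. Choose disjoint index blocks $J'_1,\dots,J'_L$ of size $|I'|$ and $J''_1,\dots,J''_L$ of size $|I''|$, and set
$$\Gamma=L^{-2}\sum_{a,b}g_I(X_{J'_a},X_{J''_b}).$$
Conditionally independent, conditionally centered variables satisfy
$$\Big\|\sum_a\xi_a\Big\|_m\le C_m\Big(\sum_a\|\xi_a\|_m^2\Big)^{1/2},$$
by the Marcinkiewicz–Zygmund and Minkowski inequalities. Apply this to the sum over $a$ given all the $X_{J''_b}$, and then to each sum over $b$ given $X_{J'_a}$. The result is $\|\Gamma\|_m\le C_m\|h\|_m/L$.

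The $U$-statistic with kernel $g_I$ is the average of $\Gamma$ over all permutations of the indices. Its norm is therefore at most $C_m|I|\,\|h\|_m/M$. Nodes of equal depth are disjoint, so $\sum_I|I|\le d\lceil\log_2d\rceil$. ∎

**Lemma S.5.** *Let $\Sigma=I$, $\log p=o(n)$ and $Q_j=\sum_{l\ne j}(nt_{jl}^2-1)$. For any set $K$ of fixed size,*
$$\max_{j\notin K}Q_j=(2+o_P(1))\sqrt{p\log p}.$$

*Proof.* Given $x_j$, the summands are i.i.d., centered and uniformly subexponential. Their variance is at most $2$ and tends to $2$. Their moment generating function is thus at most $\exp(y^2+C|y|^3)$ for small $|y|$. Taking $y=\sqrt{\log p/p}$ gives
$$P\big(Q_j>(2+\eta)\sqrt{p\log p}\big)\le(1+o(1))\,p^{-1-\eta}.$$
A union bound proves the upper estimate.

For the lower estimate, take a set $J$ of $\lfloor p/\log p\rfloor$ genes outside $K$. The same argument shows that the terms with $l\in J$ contribute $O_P(\sqrt p)$, uniformly in $j\in J$.

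Condition on $(x_j)_{j\in J}$. The vectors $(nt_{jl}^2-1)_{j\in J}$, $l\notin J$, are then i.i.d. The correlation between coordinates $j\ne j'$ is
$$\frac{nt_{jj'}^2-1}{n-1}\le t_{jj'}^2,$$
and $\max_{j\ne j'}t_{jj'}^2=O_P(\log p/n)=o_P(1)$.

We now use Proposition 2.1 of Chernozhukov, Chetverikov and Kato (2017). It applies to a normalized sum of $M$ i.i.d. centered vectors in $\mathbb R^d$ whose coordinates are uniformly subexponential, with variances bounded below. It states that the probabilities of rectangles differ from those of the Gaussian vector with the same covariance by $O((\log^7(dM)/M)^{1/6})$. Here this error tends to zero.

By Slepian's inequality, $|J|$ standard normals whose correlations are at most $o(1)$ have maximum at least $(1-o_P(1))\sqrt{2\log|J|}$. Multiplying by the standard deviation $(1+o(1))\sqrt{2p}$ gives the lower estimate. ∎

### S.4. Proofs of Theorem 3.1 and Corollary 3.2

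*Proof of Theorem 3.1.* Let $U_i$ be the average of $c_i$ over all draws with $i\in S$. Then $E[\bar c_i\mid\mathbf Z]=(2q/p)U_i$. Put
$$\nu=\frac qp(1+\Lambda)=\frac qp+\sqrt{\frac{\log p}{pq}}.$$
A sum of positive terms dominates their weighted geometric mean, so
$$\nu\ge(q/p)^{2/3}(pq)^{-1/6}=p^{1/6}\,\frac{\sqrt q}{p}.\tag{S.6}$$

Generate one fresh standard Gaussian column for each gene of $K$. Let $U_i^0$ be $U_i$ computed after the columns in $K\setminus\{i\}$ have been replaced by their fresh versions. Each modified matrix has i.i.d. columns, and all noise genes use the same modified matrix.

*Step 1: independent columns.* In a modified matrix, apply Lemma S.4 given $x_j$, with $M=p-1$ and $d=2q-1$. By Lemmas S.1(b) and S.3,
$$U_j^0=\mu+\frac{\kappa_\tau Q_j}{2\sqrt q\,(p-1)}+\frac1{p-1}\sum_{l\ne j}\Psi(t_{jl})+e_j,\qquad\|e_j\|_8\le C\frac{\sqrt q\log q}{p}.$$
Thus $\max_j|e_j|=O_P(p^{1/8}\sqrt q\log q/p)$, which is $o_P(\nu)$ by (S.6).

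Truncate $\Psi$ at $L=p^{1/7}\sqrt q$. The sixteenth moment bound gives $P(|\Psi|>L)\le Cp^{-16/7}$. So, with probability tending to one, none of the at most $p^2$ terms is changed. Truncation changes each mean by at most $CLp^{-16/7}$. Bernstein's inequality given $x_j$, together with a union bound, yields
$$\max_j\Big|\sum_{l\ne j}\Psi(t_{jl})\Big|=O_P\big(\|\Psi\|_2\sqrt{p\log p}+L\log p\big)=o_P(p\nu).$$
By Lemma S.5, and because a single $Q_i$ is $O_P(\sqrt p)$,
$$\max_{j\notin K}U_j^0=\mu+\kappa_\tau\sqrt{\frac{\log p}{pq}}+o_P(\nu),\qquad U_i^0=\mu+o_P(\nu)\quad(i\in K).\tag{S.7}$$

*Step 2: noise genes.* For $j\notin K$, only draws that meet $K$ contribute to $U_j-U_j^0$. They form a fraction $O(q/p)$ of the draws with $j\in S$. By Lemma S.1(b) and Minkowski's inequality, $\|U_j-U_j^0\|_8\le C\sqrt q/p$. With (S.6), this gives
$$\max_{j\notin K}|U_j-U_j^0|=o_P(\nu).\tag{S.8}$$

*Step 3: group genes.* For $i\in K$, only draws that meet $K\setminus\{i\}$ contribute to $U_i-U_i^0$. Their contribution to $U_i^0$ has expectation $O(\mu q/p)=o(q/p)$. Their contribution to $U_i$ has three parts.

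- Draws with at least two genes of $K\setminus\{i\}$ form a fraction $O(q^2/p^2)$. By Lemma S.1(a), they contribute $o(q/p)$ in $L^1$.
- Draws with exactly one such gene, lying in $S$, form a fraction $O(q/p)$. By Lemma S.1(d), they contribute $o(q/p)$ in $L^1$.
- For each $l\in K\setminus\{i\}$, the draws in which $l$ is the only such gene and lies in $T$ form a fraction $(1+o(1))q/p$. On all of them $c_i$ has the same law, and it tends to $\omega_\tau(\Sigma_{il})$ in $L^1$ by Lemma S.2.

Therefore
$$U_i-U_i^0=\frac qp\sum_{l\in K\setminus\{i\}}\omega_\tau(\Sigma_{il})+o_P(q/p).\tag{S.9}$$

*Step 4: finitely many subsamples.* Let $j\notin K$, and let $c_j$ be its weight in a uniformly random draw. Lemma S.1(b) gives
$$Ec_j^m\le C_m\frac qp\,q^{-m/2},\qquad\big\|E[c_j^2\mid\mathbf Z]\big\|_{m/2}\le\frac{C_m}p.$$
By Jensen's inequality, the same bounds hold for the $j$th entry of each $\bar{\mathbf c}_b$. These vectors are i.i.d. given $\mathbf Z$. Rosenthal's inequality and $Bq/p\ge1$ give
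$$
\begin{aligned}
\big\|\bar c_j-E[\bar c_j\mid\mathbf Z]\big\|_m
&\le C_m\big((pB)^{-1/2}+B^{-1}q^{-1/2}(Bq/p)^{1/m}\big)\\
&\le 2C_m(pB)^{-1/2}.
\end{aligned}
$$
Choose $m>2/\varepsilon$. The maximal error over $j\notin K$ is then
$$O_P\big(p^{1/m-\varepsilon/2}q^{1/2}p^{-3/2}\big)=o_P(q\nu/p).$$

For $i\in K$, Lemma S.1(a),(b) gives $Ec_i^2\le C(1/p+q^2/p^2)$ in a random draw. The $L^2$ error of $\bar c_i$ is thus at most $CB^{-1/2}(p^{-1/2}+q/p)=o(q\nu/p)$.

Combining these bounds with (S.7)–(S.9), we obtain
$$\Delta=\frac{2q}{p}\Big(\frac qpD_\tau-\kappa_\tau\sqrt{\frac{\log p}{pq}}+o_P(\nu)\Big),$$
which is (3.1). ∎

*Proof of Corollary 3.2.* The function $D_\tau$ is continuous, and it is positive exactly when $\tau<r_*^2/(1+r_*^2)$. So $C^*$ is positive and is attained at some $\tau^*\in(0,1/2)$. In both parts it suffices to consider subsequences along which $q/n$ has a limit $\tau$.

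(a) Take $q=\min(\lfloor\tau^*n\rfloor,\lfloor\sqrt p\rfloor)$, so that $q/p\to0$. Along a subsequence with $q=\lfloor\tau^*n\rfloor$, we have $\limsup\kappa_{\tau^*}\Lambda<D_{\tau^*}$. Along one with $q=\lfloor\sqrt p\rfloor$, we have $\Lambda\to0$, and $D_\tau>0$ because $\tau\le\tau^*$. In either case (3.1) gives $P(\Delta>0)\to1$.

(b) Here $q/p\to0$ automatically. If $\tau=0$, then $\Lambda\to\infty$. If $\tau>0$, then
$$\liminf\kappa_\tau^2\Lambda^2>\kappa_\tau^2C^*/\tau^3\ge D_\tau^2.$$
In either case (3.1) gives $P(\Delta>0)\to0$. ∎

### S.5. Proofs of Proposition 3.3 and Theorem 3.4

*Proof of Proposition 3.3.* By Lemma S.1(b), $\|\bar c_j\|_4\le Cq^{-1/2}$ for $j\notin K$. Hence $\max_{j\notin K}\bar c_j=O_P(p^{1/4}q^{-1/2})=o_P(1)$.

For $i\in K$, choose $l\ne i$ with $|\Sigma_{il}|\ge r_*$. Consider the draws in which $i$ is the only gene of $K$ on its side and $l$ is on the other side. Their probability tends to $\frac12s^2(1-s/2)^{k-2}$. Since $B\to\infty$, so does their observed frequency.

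In each such draw, Lemma S.2 applies with some $r\ge r_*$. Only finitely many values of $r$ occur. So $E(\omega_\tau(r_*)-c_i)_+\to0$ uniformly over these draws. All other weights are nonnegative, and the bound follows. ∎

*Proof of Theorem 3.4.* (a) First let $j\notin K$ and $l\ne j$, and fix $\eta\in(0,1)$. For the weights $c,c'$ of any two partitions of the same subsample,
$$c_jc'_l\le\eta C_0+c_jc'_l\,1\{c_j>\eta\text{ or }c_l'>C_0\}.$$
By Lemma S.1(a),(b) and Hölder's inequality, the last term has expectation at most $Ce^{-\eta^2q/C}$.

Let $f_{jl}$ be the fraction of subsamples that contain both $j$ and $l$. Then $\bar A_{jl}\le\eta C_0f_{jl}+e_{jl}$, where $e_{jl}\ge0$ and
$$E\sum_{j,l}e_{jl}\le Cp^2e^{-\eta^2q/C}=o(p^{-2}).$$
Each $f_{jl}$ has mean $(4+o(1))q^2/p^2$. By Chernoff's bound and the condition on $B$, we have $\max_{j\ne l}f_{jl}\le5q^2/p^2$ with probability tending to one. Since $\eta$ is arbitrary, the off-diagonal entries that involve a noise gene are uniformly $o_P(q^2/p^2)$.

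Now let $i\ne l$ belong to $K$. By Lemma S.1(a), the subsamples that contain $i$, $l$ and a third gene of $K$ contribute $O(q^3/p^3)$ to $E\bar A_{il}$. The subsamples that meet $K$ in exactly $\{i,l\}$ have frequency $(4+o_P(1))q^2/p^2$.

In any partition of such a subsample, Lemmas S.1(d) and S.2 show that $c_i$ and $c_l$ are both within $o(1)$ in $L^2$ of
$$1\{\Sigma_{il}\ne0\}\,1\{i,l\text{ are on opposite sides}\}.$$
The fraction of the $N$ partitions that separate $i$ from $l$ tends to $1/2$ in $L^2$. Hence $\bar c_{b,i}\bar c_{b,l}\to\frac141\{\Sigma_{il}\ne0\}$ in $L^1$, uniformly over these subsamples. Multiplying by their frequency proves (a).

(b) Consider a draw in which $i$ is a noise gene or the only gene of $K$. By Lemma S.1(b), its thresholded weight has $L^2$ norm at most $Ce^{-\lambda^2q/C}$. Since $\log p=o(q)$, the contribution of such draws, summed over all $i$, is $o_P(p^{-2})$.

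For $i\in K$, the remaining draws are those in Step 3 of the proof of Theorem 3.1. Here $\tau=0$, so the limits $\omega_0(\Sigma_{il})\in\{0,1\}$ are unchanged by thresholding. That computation gives
$$E[\bar c_i^{\,\lambda}\mid\mathbf Z]=\frac{2q^2}{p^2}\big(\deg(i)+o_P(1)\big).$$
In a random draw, the thresholded weight has second moment $O(q^2/p^2)$. The error due to finite $B$ is therefore $O_P(B^{-1/2}q/p)=o_P(q^2/p^2)$. ∎
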